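# A Sharp Distribution-Free Bound for Cross-Validatory Criteria in Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criterion CV(λ) of Yanagihara, Yuan, Fujisawa, and Hayashi scores each observation by a fit in which that observation has weight $1-\lambda$. They proved that the minimal population discrepancy lies between the expectations of CV(0) and CV(1). We determine how far the interval $[0,1]$ can be shortened. For least squares with i.i.d. observations and a square integrable response, CV(λ) remains a lower bound in expectation up to $\lambda=1-2^{-1/3}$. This holds for every sample size, dimension, and distribution of the explanatory variables, whether or not the model is correct. The constant is best possible, and every larger $\lambda<1$ is exactly unbiased for some distribution. Weights that depend on leverage and sample size keep the lower bound and, under a moment condition, make its bias tend to zero. Over all convex discrepancies, in contrast, no fixed linear combination of losses at reweighted fits improves on CV(0) as a lower bound.

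*AMS* 2020 *subject classifications*. Primary 62J05; Secondary 62F07, 60E15.

*Key words*: Bias correction, Cross-validation criterion, Hat matrix, Leverage, Model misspecification, Positive definite kernel, Sample discrepancy function.

## 1. Introduction

Consider independent observations $y_1,\ldots,y_n$ from an unknown distribution, and a discrepancy function $\psi(y|\theta)$ for a candidate model. For a vector $w$ of nonnegative weights, let $\hat\theta(w)$ minimize $\sum_i w_i\psi(y_i|\theta)$. Write $\hat\theta_i(\lambda)$ for this estimator when $w_i=1-\lambda$ and the remaining weights equal 1. Yanagihara, Yuan, Fujisawa, and Hayashi (2013) studied

$$\mathrm{CV}(\lambda)=\sum_{i=1}^n\psi(y_i|\hat\theta_i(\lambda)),\qquad (0\le\lambda\le1).$$

By their Theorem 1, CV(λ) increases with λ, and

$$\mathrm E[\mathrm{CV}(0)]\le L_0\le \mathrm E[\mathrm{CV}(1)],\qquad L_0=n\min_\theta \mathrm E[\psi(y|\theta)].\tag{1}$$

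Thus the value of λ that is unbiased for the minimal discrepancy $L_0$ lies somewhere in $[0,1]$. Their asymptotic expansion puts it near $1/2$ for a fixed regular model and large $n$, but (1) needs no such regularity. We ask whether a shorter interval is equally free of assumptions.

Related work on cross-validation has mainly treated a different target, the predictive risk of the fitted model (Yanagihara, Tonda, & Matsumoto, 2006; Fushiki, 2011; Yanagihara & Fujisawa, 2012). The left inequality of (1) has its own literature. It is the standard lower bound for the value of a stochastic program (Norkin, Pflug, & Ruszczyński, 1998; Mak, Morton, & Wood, 1999). Jackknife corrections of its bias were studied by Partani, Morton, and Popova (2006), and Dentcheva and Lin (2022) gave conditions under which kernel smoothing reduces the bias. The same inequality is the starting point of the distribution-free risk bounds of Forster and Warmuth (2002), Mourtada, Vaškevičius, and Zhivotovskiy (2021), and Mourtada and Gaïffas (2022). To our knowledge, it has not been established for least squares under arbitrary distributions with any $\lambda>0$ in place of 0.

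We prove that, for least squares, the left end of the interval can be moved exactly as far as

$$\lambda_*=1-2^{-1/3}=0.206299\ldots,\tag{2}$$

and that the right end cannot be moved. The main difficulty is misspecification, under which products of different errors do not vanish in expectation given the design. We control these products by showing that the off-diagonal entries of a reweighted hat matrix form a positive definite kernel.

Section 2 states the bound and its sharpness. Section 3 allows the weights to depend on leverage. Section 4 shows that no analogous improvement exists for general convex discrepancies. Section 5 gives an application to predictive densities, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. The Sharp Range of λ for Least Squares

Let $y=(z,x')'$, where $z$ is a response with $\mathrm E[z^2]<\infty$ and $x$ is a $d\times1$ vector that may contain an intercept. Take $\psi(y|\beta)=(z-\beta'x)^2$. The square integrable variables of the form $\beta'x$ constitute a finite-dimensional space, so $\mathrm E[\psi(y|\beta)]$ has a minimizer $\beta_0$. Put $e=z-\beta_0'x$, so that $L_0=n\mathrm E[e^2]$. We make no assumption on the conditional mean or variance of $e$, or on the moments of $x$.

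Let $X=(x_1,\ldots,x_n)'$, and let $H=(h_{ij})$ be the orthogonal projection onto its column space. Write $h_i=h_{ii}$ for the leverages and $r_i$ for the least squares residuals. As in the least squares example of Yanagihara *et al.* (2013),

$$\mathrm{CV}(\lambda)=\sum_{i=1}^n\frac{r_i^2}{(1-\lambda h_i)^2},\qquad(0\le\lambda<1).\tag{3}$$

This formula also covers rank-deficient $X$, because all weights are positive and redundant columns can be discarded.

We call a criterion *conservative* if its expectation is at most $L_0$ for all $n$, all $d$, and all distributions with $\mathrm E[z^2]<\infty$. Our main result is the following (see Appendices A.1 and A.2 for the proof).

**THEOREM 1.** *The criterion* CV(λ) *is conservative for $0\le\lambda\le\lambda_*$. More precisely, for these λ and every distribution with $\mathrm E[z^2]<\infty$,*

$$\mathrm E[\mathrm{CV}(\lambda)]\le L_0-\frac1{160}\,\mathrm E\Big[\sum_{i=1}^nh_i^2e_i^2\Big].\tag{4}$$

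The obstruction to a larger λ applies to other leverage corrections as well. For $D:[0,1]\to[0,\infty)$, define

$$T(D)=\sum_{i=1}^n\{1+D(h_i)\}r_i^2 .$$

Then $\mathrm{CV}(\lambda)=T(D_\lambda)$ with $D_\lambda(h)=(1-\lambda h)^{-2}-1$. The next theorem is proved in Appendix A.3.

**THEOREM 2.** *Let $D$ be continuous on $[0,1]$ and differentiable at 0, with $D(0)=0$ and*

$$D'(0)+D(1)>1.\tag{5}$$

*Then there is an integer $\nu\ge1$ with the following property. For all sufficiently large $n$, in the model with $d=n-\nu$ and $x=(1,v')'$, each of the relations*

$$\mathrm E[T(D)]>L_0,\qquad \mathrm E[T(D)]=L_0,\qquad \mathrm E[T(D)]<L_0$$

*holds for some distribution of $(z,v')'$ that is a mixture of two nondegenerate normal distributions and satisfies $\mathrm E[z|x]=0$.*

For $D=D_\lambda$, condition (5) reads $(1-\lambda)^{-2}>2(1-\lambda)$, that is, $\lambda>\lambda_*$. The two sides have a simple interpretation. Suppose that a unit error occurs at a point of small leverage $h$. The term of (3) belonging to that point is about $1-2(1-\lambda)h$. The error also creates residuals at the other points, with sum of squares about $h$. If those points have leverage near 1, criterion (3) multiplies this amount by $(1-\lambda)^{-2}$. The loss and the gain balance at $\lambda_*$, and Theorem 1 says that no form of misspecification lowers this threshold.

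In a model with an intercept we have $h_i\ge1/n$, so the last term of (4) is nonzero whenever $L_0>0$. The two theorems therefore give the following description.

**COROLLARY 1.** *Consider least squares with an intercept, and let $0\le\lambda<1$.*

1. CV(λ) *is conservative if and only if $\lambda\le\lambda_*$.*
2. *The equality $\mathrm E[\mathrm{CV}(\lambda)]=L_0>0$ holds for some $n$, $d$, and distribution if and only if $\lambda>\lambda_*$.*
3. *The inequality $\mathrm E[\mathrm{CV}(\lambda)]\ge L_0$ fails for some $n$, $d$, and distribution.*

In particular, the asymptotically correct choice $\lambda=1/2$ is not conservative. Neither is the sum of the familiar corrected squares $r_i^2/(1-h_i)$ (see MacKinnon & White, 1985), which is at least CV(1/2).

## 3. Criteria with Leverage-Dependent Weights

In large samples from a fixed distribution, the bias of $T(D)$ is governed by $D'(0)$. Condition (5) suggests that a larger slope can be obtained by limiting the correction at high leverage. For $0<\varepsilon<1$, let

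$$G_\varepsilon(h)=\frac{\varepsilon(1-\varepsilon)h}{\varepsilon+(1-\varepsilon)h}.$$

The criterion $T(G_\varepsilon)$ is (3) with a separate $\lambda_i$ for each observation, defined by $(1-\lambda_ih_i)^{-2}=1+G_\varepsilon(h_i)$. It has the following properties (see Appendix A.4).

**THEOREM 3.**

1. *For every $\varepsilon\in(0,1)$, the criterion $T(G_\varepsilon)$ is conservative.*
2. *Fix $d$ and a distribution with $\mathrm E[z^2]<\infty$. Suppose that $\Sigma=\mathrm E[xx']$ is finite and positive definite, and that $\gamma=\mathrm E[e^2x'\Sigma^{-1}x]<\infty$. If $\lambda\in[0,1)$ is fixed, $\varepsilon_n\to0$, and $n\varepsilon_n\to\infty$, then*

$$L_0-\mathrm E[\mathrm{CV}(\lambda)]\to(1-2\lambda)\gamma,\qquad L_0-\mathrm E[T(G_{\varepsilon_n})]\to0 .$$

Under these conditions, CV($\lambda_*$) removes a fraction $2\lambda_*\approx0.41$ of the limiting bias of the residual sum of squares. The criterion $T(G_{\varepsilon_n})$ removes all of it, and remains a lower bound in expectation when the conditions of part 2 on $x$ fail.

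Since $G_\varepsilon'(0)=1-\varepsilon$, every slope below 1 is attained by a conservative criterion. Slope 1 is not attained by any fixed continuous nondecreasing $D$ with $D(0)=0$, because then $D(1)>0$ and Theorem 2 applies.

## 4. General Convex Discrepancies

We now return to an arbitrary discrepancy function. Fix $n\ge2$, nonzero vectors $w_1,\ldots,w_m$ of nonnegative weights, and real numbers $c_{li}$, none of which depends on the data or the model. Define

$$T=\sum_{l=1}^m\sum_{i=1}^nc_{li}\,\psi(y_i|\hat\theta(w_l)).\tag{6}$$

This form includes CV(λ), multifold cross-validation, and the usual jackknife corrections of the sample discrepancy. We call a model and a distribution a *convex problem* if the following conditions hold:

- the parameter space Θ is a compact convex subset of some Euclidean space;
- $\psi(y|\cdot)$ is continuous and convex, and $\mathrm E[\max_\theta|\psi(y|\theta)|]<\infty$;
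- each $\hat\theta(w_l)$ is almost surely unique.

**THEOREM 4.** *If the criterion* (6) *satisfies $\mathrm E[T]\le L_0$ in every convex problem, then it satisfies $\mathrm E[T]\le \mathrm E[\mathrm{CV}(0)]$ in every convex problem. In particular, for every $n\ge2$ and $\lambda\in(0,1]$, there is a convex problem with $\mathrm E[\mathrm{CV}(\lambda)]>L_0$.*

The proof is in Appendix A.5. At the level of generality of Yanagihara *et al.* (2013), the left side of (1) is thus the best bound of the form (6). Theorem 1 depends on a property of least squares that goes beyond convexity.

## 5. Application to Predictive Densities Under the Normal Linear Model

Let the candidate model be $z|x\sim \mathrm N(\beta'x,\sigma^2)$ with a fixed $\sigma^2$. We construct a density for $z_n$ from $x_n$ and the first $n-1$ observations. Its *excess risk* is its expected negative log-likelihood minus the smallest such expectation in the candidate model.

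Assume that $\mathrm E[z^2+\|x\|^2]<\infty$ and that $A=\sum_{i<n}x_ix_i'$ is almost surely nonsingular. Let $\hat z$ be the least squares prediction of $z_n$ from the first $n-1$ observations, and put

$$\ell=-\log(1-h_n)=\log(1+x_n'A^{-1}x_n).$$

No procedure has worst-case excess risk below $\mathrm E[\ell]/2$, even when the model is correct. Indeed, the Bayes risk under $\beta\sim \mathrm N_d(0,\sigma^2\eta^{-1}I_d)$ is $\frac12\mathrm E[\log\{1+x_n'(A+\eta I_d)^{-1}x_n\}]$, which increases to $\mathrm E[\ell]/2$ as $\eta\downarrow0$.

Mourtada and Gaïffas (2022) proved that the density $\mathrm N(\hat z,\sigma^2(1-h_n)^{-2})$ has excess risk at most $\mathrm E[\ell]$ under arbitrary misspecification. Using Theorem 3 in place of (1) in their argument gives the following result (see Appendix A.6).

**COROLLARY 2.** *Under the assumptions above, let $\mathrm E[\ell^2]<\infty$ and $0<\varepsilon<1$. Whether or not the model is correct, the normal density with mean $\hat z$ and variance $\sigma^2(1-h_n)^{-2}\{1+G_\varepsilon(h_n)\}^{-1}$ has excess risk at most*

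$$\mathrm E\Big[\ell-\frac12\log\{1+G_\varepsilon(h_n)\}\Big]\le\frac{1+\varepsilon}2\,\mathrm E[\ell]+\frac1{2\varepsilon}\mathrm E[\ell^2].\tag{7}$$

The left side of (7) is always smaller than $\mathrm E[\ell]$. Whenever $\mathrm E[\ell^2]/\mathrm E[\ell]\to0$, a suitable ε reduces the factor 2 between the upper and lower bounds to $1+o(1)$.

**EXAMPLE 1.** Let $x\sim\mathrm N_d(0,\Sigma)$ with Σ positive definite, and let $d/n\to0$. Then $x_n'A^{-1}x_n$ is distributed as a ratio $\chi^2_d/\chi^2_{n-d}$ of independent variables. Hence $\mathrm E[\ell^2]=O(d^2/n^2)$, while $\mathrm E[\ell]\ge \mathrm E[h_n]=d/n$. With $\varepsilon=\sqrt{d/n}$, the excess risk is at most $\{1+O(\sqrt{d/n})\}\mathrm E[\ell]/2$, uniformly over all square integrable responses.

## 6. Conclusion

For least squares, the shortest interval that can replace $[0,1]$ in (1), simultaneously for all sample sizes, dimensions, and distributions, is $[1-2^{-1/3},1]$. For general convex discrepancies, the left end must remain at 0. With leverage-dependent weights, a least squares criterion can be conservative for every distribution and also asymptotically unbiased under the conditions of Theorem 3.

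These results concern the expectation of a criterion as an estimator of $L_0$; they do not address the frequency with which a model is selected. The examples of Theorem 2 have $d$ close to $n$, and we have not determined the best constant for a fixed $d$. We also do not know whether a positive constant exists for the normal likelihood with an unknown covariance matrix.

## Appendix

In Appendices A.1–A.4 we write $\boldsymbol e=(e_1,\ldots,e_n)'$ and $\boldsymbol f=(f_1,\ldots,f_n)'=H\boldsymbol e$. Then $r_i=e_i-f_i$ and $\|\boldsymbol e\|^2=\|\boldsymbol f\|^2+\sum_ir_i^2$. For bounded $D$, it follows that

$$L_0-\mathrm E[T(D)]=\mathrm E\sum_{i=1}^n\big\{f_i^2-D(h_i)(e_i-f_i)^2\big\}.\tag{A1}$$

### A.1. Two Inequalities for the Hat Matrix

For $i\ne j$ and $s,t\in[0,1)$, define

$$K_{ij}(s,t)=\frac{h_{ij}}{(1-sh_i)(1-th_j)-st\,h_{ij}^2}.\tag{A2}$$

The denominator equals $\det(I_2-S^{1/2}H_{[ij]}S^{1/2})$, where $S=\mathrm{diag}(s,t)$ and $H_{[ij]}$ is the corresponding principal submatrix. It is therefore at least $(1-s)(1-t)$. This bound uses only $0\preceq H\preceq I_n$.

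**LEMMA A.1.** *For $i\ne j$, and any finite collection of $s_a\in[0,1)$ and real $\alpha_a$,*

$$\mathrm E\Big[e_ie_j\sum_{a,b}\alpha_a\alpha_bK_{ij}(s_a,s_b)\Big]\ge0.$$

For $d=1$ and the single value $s_a=0$, this is a nonnegativity of cross moments of the kind used for self-normalized sums (cf. Giné, Götze, & Mason, 1997).

*Proof.* Take $(i,j)=(1,2)$. For $\eta>0$, let $K^\eta_{12}$ be (A2) computed from $H^\eta=X(X'X+\eta I_d)^{-1}X'$. We have $0\preceq H^\eta\preceq I_n$ and $H^\eta\to H$ as $\eta\downarrow0$. By dominated convergence, it suffices to prove the claim for $K_{12}^\eta$.

Suppose that $B$ and $B+px_1x_1'+qx_2x_2'$ are positive definite, and put $g_{kl}=x_k'B^{-1}x_l$. The rank-two inversion formula gives

$$x_1'(B+px_1x_1'+qx_2x_2')^{-1}x_2=\frac{g_{12}}{(1+pg_{11})(1+qg_{22})-pq\,g_{12}^2}.\tag{A3}$$

With $B=X'X+\eta I_d$ and $(p,q)=(-s,-t)$, the right side is $K^\eta_{12}(s,t)$. The left side is unchanged if we instead take

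$$B=\eta I_d+\sum_{l\ge3}x_lx_l',\qquad (p,q)=(1-s,1-t).$$

We use this second choice from now on. Define

$$c(x,p)=\{p(1+px'B^{-1}x)\}^{-1/2},\qquad \xi(x,p)=p\,c(x,p)B^{-1/2}x .$$

Then $c(x,p)\le p^{-1/2}$ and $\|\xi(x,p)\|<1$. With $\kappa=\xi(x_1,p)'\xi(x_2,q)$, equation (A3) becomes

$$K_{12}^\eta(s,t)=c(x_1,p)c(x_2,q)\frac{\kappa}{1-\kappa^2}=c(x_1,p)c(x_2,q)\sum_{m=0}^\infty\kappa^{2m+1}.$$

The terms have a common sign and a bounded sum. We may therefore multiply by $e_1e_2$ and integrate term by term. Given $B$, the first two observations are i.i.d., and $\kappa^{2m+1}$ is an inner product of tensor powers. The conditional expectation of the expression in the lemma is thus

$$\sum_{m=0}^\infty\Big\|\mathrm E\Big[e_1\sum_a\alpha_a\,c(x_1,1-s_a)\,\xi(x_1,1-s_a)^{\otimes(2m+1)}\,\Big|\,B\Big]\Big\|^2\ge0.\qquad\square$$

**LEMMA A.2.** *Let $u_i=h_i/(2-h_i)$. For all real μ and δ,*

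$$\mathrm E\sum_{i=1}^n(\mu f_i+\delta u_ie_i)^2\ \ge\ \mathrm E\sum_{i=1}^n\big\{h_i(\mu+\delta u_i)^2-\delta^2u_i^2\big\}e_i^2.\tag{A4}$$

*In particular,*

$$\mathrm E\|\boldsymbol f\|^2\ge \mathrm E\sum_{i=1}^nh_ie_i^2.\tag{A5}$$

*Proof.* Apply Lemma A.1 with $(s_1,s_2)=(0,1/2)$ and $(\alpha_1,\alpha_2)=(\mu-\delta,\delta)$. Put

$$\phi_i=\mu+\delta u_i,\qquad\rho_{ij}=\frac{h_{ij}^2}{(2-h_i)(2-h_j)}.$$

For $i\ne j$ we have $\rho_{ij}\le h_{ij}^2\le h_i(1-h_i)\le1/4$. Since $(1-h_i/2)^{-1}=1+u_i$,

$$\sum_{a,b}\alpha_a\alpha_bK_{ij}(s_a,s_b)=h_{ij}\phi_i\phi_j+\delta^2h_{ij}(1+u_i)(1+u_j)\sum_{m=1}^\infty\rho_{ij}^m.\tag{A6}$$

We multiply each of the two terms on the right by $e_ie_j$, and bound its sum over $i\ne j$ from above.

Because $H\boldsymbol f=H\boldsymbol e$, the vectors with coordinates $\phi_ie_i$ and $\mu f_i+\delta u_ie_i$ have the same image under the projection $H$. Hence

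$$\sum_{i\ne j}h_{ij}\phi_i\phi_je_ie_j\le\sum_i(\mu f_i+\delta u_ie_i)^2-\sum_ih_i\phi_i^2e_i^2.\tag{A7}$$

Entrywise products of positive semidefinite matrices are positive semidefinite, by the Schur product theorem. Thus $(\rho_{ij})$ is positive semidefinite, and so is the entrywise product of $(\rho_{ij}^m)$ and $I_n-H$. As $\rho_{ii}=u_i^2$, we obtain, for all real $a_1,\ldots,a_n$,

$$\sum_{i\ne j}h_{ij}\rho_{ij}^ma_ia_j\le\sum_i(1-h_i)u_i^{2m}a_i^2 .$$

Take $a_i=(1+u_i)e_i$, and note that $(1-h_i)(1+u_i)^2=1-u_i^2$. Summing over $m\ge1$ gives

$$\sum_{i\ne j}h_{ij}(1+u_i)(1+u_j)e_ie_j\sum_{m\ge1}\rho_{ij}^m\le\sum_ie_i^2\sum_{m\ge1}(1-u_i^2)u_i^{2m}\le\sum_iu_i^2e_i^2.\tag{A8}$$

Lemma A.1 and (A6)–(A8) yield (A4). The choice $(\mu,\delta)=(1,0)$ gives (A5). $\square$

### A.2. Proof of Theorem 1

Since (3) increases with λ, we may take $\lambda=\lambda_*$. Put $D=D_\lambda$, $\mu=2\lambda$, and $\delta=1-2\lambda$. The equation $2(1-\lambda)^3=1$ says exactly that $D(1)=\delta$.

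Divide the nonnegative difference of the two sides of (A4) by μ, and subtract it from (A1). This gives

$$L_0-\mathrm E[\mathrm{CV}(\lambda)]\ge\mathrm E\sum_{i=1}^n\big\{a(h_i)f_i^2+2b(h_i)f_ie_i+c(h_i)e_i^2\big\},\tag{A9}$$

where, with $u=h/(2-h)$,

$$a(h)=\delta-D(h),\qquad b(h)=D(h)-\delta u,$$

$$c(h)=\frac{h(\mu+\delta u)^2-2\delta^2u^2}{\mu}-D(h)=\mu h-D(h)+\Big(2\delta-\frac{\delta^2}\mu\Big)hu .$$

We show that the quadratic form in (A9) is nonnegative for each $h\in[0,1]$.

*Bound for $c$.* Since $\lambda<1/4$, we have $(1-\lambda h)^2\ge1-h/2$. Therefore

$$D(h)-\mu h=\frac{\lambda^2h^2(3-2\lambda h)}{(1-\lambda h)^2}\le6\lambda^2hu,$$

and so

$$c(h)\ge\Big(2\delta-\frac{\delta^2}{\mu}-6\lambda^2\Big)hu.\tag{A10}$$

*Bound for $a$.* By the convexity of $D$,

$$a(h)=D(1)-D(h)\ge D'(h)(1-h)=\frac{2\lambda(1-h)}{(1-\lambda h)^3}.$$

*Bound for $b$.* Using $2\lambda^3-6\lambda^2+6\lambda-1=0$, we find

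$$b(h)=\frac{h\{\lambda(2-\lambda h)(2-h)-\delta(1-\lambda h)^2\}}{(2-h)(1-\lambda h)^2}=\frac{u(1-h)(6\lambda-1-2\lambda^3h)}{(1-\lambda h)^2}.$$

The last factor of the numerator lies between 0 and $6\lambda-1$. Consequently, for $h<1$,

$$\frac{b(h)^2}{a(h)}\le\frac{(6\lambda-1)^2}{2\lambda}\cdot\frac{1-h}{(2-h)(1-\lambda h)}\,hu\le\frac{(6\lambda-1)^2}{4\lambda}\,hu,\tag{A11}$$

where we used $(2-h)(1-\lambda h)\ge2-(1+2\lambda)h\ge2(1-h)$.

The value (2) gives

$$2\delta-\frac{\delta^2}\mu>0.338,\qquad6\lambda^2<0.256,\qquad\frac{(6\lambda-1)^2}{4\lambda}<0.069 .$$

Completing the square and applying (A10) and (A11), we obtain, for $h<1$ and all real $f$ and $e$,

$$af^2+2bfe+ce^2\ge\Big(c-\frac{b^2}a\Big)e^2\ge0.013\,hu\,e^2\ge\frac{h^2e^2}{160}.$$

At $h=1$ we have $a=b=0$, and the same lower bound follows from (A10). Substitution into (A9) proves (4). $\square$

### A.3. Proof of Theorem 2

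Write $I_n-H=(m_{ij})$ and $W=1+\max D$. Define

$$Z_j=\sum_{i=1}^n\{1+D(h_i)\}m_{ij}^2,$$

so that $0\le Z_j\le W(1-h_j)$. If, conditionally on a σ-field that determines $X$, the responses are independent with mean 0 and variances $\sigma_j^2$, then the conditional expectation of $T(D)$ is $\sum_j\sigma_j^2Z_j$.

*Step 1: A design with $\mathrm E[Z_1]>1$.* Fix ν and let $k=n-1-\nu$. Put $v_1=0$, and let $v_2,\ldots,v_n$ be independent $\mathrm N_k(0,I_k)$ vectors. Let $P$ be the projection of $\mathbb R^{n-1}$ onto the orthogonal complement of the columns of $(v_2,\ldots,v_n)'$, with coordinates indexed by $2,\ldots,n$. It has rank ν and a rotation invariant distribution. Including the intercept gives

$$I_n-H=\begin{pmatrix}1&0\\0&P\end{pmatrix}-\frac{gg'}{g'g},\qquad g=\begin{pmatrix}1\\P\mathbf 1_{n-1}\end{pmatrix}.$$

It follows that $h_1=(1+\mathbf 1_{n-1}'P\mathbf 1_{n-1})^{-1}$, and that $1-h_i\le P_{ii}$ for $i\ge2$.

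Each $P_{ii}$, and also $\mathbf 1_{n-1}'P\mathbf 1_{n-1}/(n-1)$, has the $\mathrm{Beta}(\nu/2,k/2)$ distribution. Thus, as $n\to\infty$, $h_1$ converges in distribution to $\zeta_\nu=(1+\chi_\nu^2)^{-1}$, and

$$\mathrm E\Big[\max_{i\ge2}(1-h_i)^2\Big]\le\sum_{i\ge2}\mathrm E[P_{ii}^2]=\frac{\nu(\nu+2)}{n+1}\to0 .$$

We have $m_{11}=1-h_1$ and $\sum_{i\ge2}m_{i1}^2=h_1(1-h_1)$. Since $D$ is continuous and $Z_1$ is bounded,

$$\mathrm E[Z_1]\to1+\mathrm E[F(\zeta_\nu)],\qquad F(h)=-h+D(h)(1-h)^2+D(1)h(1-h).$$

The ratio $F(h)/h$ is bounded on $(0,1]$ and tends to $D'(0)+D(1)-1$ as $h\downarrow0$. As $\nu\to\infty$, the variable $\nu\zeta_\nu$ tends to 1 in probability and is bounded in $L^2$. Hence, by (5),

$$\nu\,\mathrm E[F(\zeta_\nu)]\to D'(0)+D(1)-1>0 .$$

Fix ν with $\mathrm E[F(\zeta_\nu)]>0$. All sufficiently large $n$ then satisfy $\mathrm E[Z_1]>1$ and $n>2W\nu$. Fix any such $n$.

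*Step 2: An i.i.d. sample.* Let $J$ be an unobserved Bernoulli variable with mean $\pi\le1/2$. Given $J$, let $v$ and $z$ be independent, with

$$\begin{aligned}J=1:&\quad v\sim \mathrm N_k(0,\tau^2I_k),\quad z\sim \mathrm N(0,\omega_1),\\ J=0:&\quad v\sim \mathrm N_k(0,I_k),\quad\ \ \ z\sim \mathrm N(0,\omega_0).\end{aligned}$$

Then $\mathrm E[z|x]=0$, and

$$\mathrm E[T(D)]-L_0=\omega_1\Big\{\mathrm E\sum_jJ_jZ_j-n\pi\Big\}+\omega_0\Big\{\mathrm E\sum_j(1-J_j)Z_j-n(1-\pi)\Big\}.\tag{A12}$$

Neither expression in braces depends on $\omega_0$ or $\omega_1$. The second is negative, because $\sum_jZ_j\le W\nu<n/2$ almost surely. The first is at least

$$n\pi\big\{(1-\pi)^{n-1}\,\mathrm E[Z_1\mid J_1=1,\ J_2=\cdots=J_n=0]-1\big\}.$$

The map $X\mapsto H$ is continuous at matrices of full column rank. As $\tau\downarrow0$, the conditional expectation therefore tends to the expectation in Step 1, which exceeds 1. So the first expression in braces is positive for small positive τ and π. By varying $\omega_1/\omega_0\in(0,\infty)$, we can make (A12) positive, zero, or negative. $\square$

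### A.4. Proof of Theorem 3

*Proof of part 1.* For $p>0$ and $q\ge0$, the Cauchy–Schwarz inequality gives $pf^2+qe^2\ge pq(e-f)^2/(p+q)$. Together with (A5), this implies

$$\mathrm E\|\boldsymbol f\|^2\ge\mathrm E\sum_i\{\varepsilon f_i^2+(1-\varepsilon)h_ie_i^2\}\ge\mathrm E\sum_iG_\varepsilon(h_i)(e_i-f_i)^2 .$$

The claim follows from (A1).

*Proof of part 2.* After a linear transformation we may assume $\Sigma=I_d$. Since $\mathrm E[xe]=0$, the central limit theorem shows that $\|\boldsymbol f\|^2$ converges in distribution to a variable with mean γ. The law of large numbers gives $\sum_ih_ie_i^2\to\gamma$ in probability.

We first establish uniform integrability. Fix $\eta\in(0,1)$. On the event $X'X\succeq(1-\eta)nI_d$,

$$\|\boldsymbol f\|^2\le\frac{\|\sum_ix_ie_i\|^2}{(1-\eta)n},$$

and the right side has mean $\gamma/(1-\eta)$. Off this event, we use $\|\boldsymbol f\|^2\le\sum_ie_i^2$ and observe that $\sum_{j\ne i}x_jx_j'\succeq(1-\eta)nI_d$ fails for every $i$. This last failure is independent of $e_i$. Its probability is exponentially small, by Hoeffding's inequality for the entries of $xx'1\{\|x\|\le M\}$ with a sufficiently large fixed $M$. Hence $\limsup\mathrm E\|\boldsymbol f\|^2\le\gamma$. By (A5), also $\limsup\mathrm E\sum_ih_ie_i^2\le\gamma$.

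Thus $\|\boldsymbol f\|^2$ and $\sum_ih_ie_i^2$ are nonnegative and converge in distribution, and their means converge to the means of their limits. Both are therefore uniformly integrable. So is $\sum_ih_ir_i^2$, which is at most twice their sum.

Because $\mathrm E\|x\|^2<\infty$, we have $\max_ih_i=o_p(1)$. It follows that $\sum_ih_if_i^2=o_p(1)$ and $\sum_ih_ir_i^2\to\gamma$ in probability. With probability tending to 1, $nh_i\le2\|x_i\|^2$ for all $i$. Hence, for fixed $M$,

$$\sum_{i:\,nh_i>M}h_ir_i^2\le4\,\mathrm E\big[e^2\|x\|^21\{\|x\|^2>M/2\}\big]+o_p(1).\tag{A13}$$

Now suppose that $0\le D_n(h)\le Ch$ on $[0,1]$, and that $D_n(h)/h\to c$ uniformly on $0<h\le M/n$ for each $M$. Letting $M\to\infty$ in (A13), we obtain $\sum_iD_n(h_i)r_i^2\to c\gamma$ in probability. Uniform integrability gives convergence of the means. By (A1),

$$L_0-\mathrm E[T(D_n)]\to(1-c)\gamma .$$

These conditions hold with $c=2\lambda$ for $D_n=D_\lambda$, and with $c=1$ for $D_n=G_{\varepsilon_n}$. $\square$

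### A.5. Proof of Theorem 4

Fix a convex problem, and normalize each $w_l$ to have sum 1. The function

$$M(w)=\mathrm E\Big[\min_\theta\sum_iw_i\psi(y_i|\theta)\Big]$$

is concave and symmetric. Hence $M(w_l)\le M(\mathbf 1_n/n)=\mathrm E[\mathrm{CV}(0)]/n$. Take a number $a>\mathrm E[\mathrm{CV}(0)]/n$.

For each $K$ we form a new problem, in which one observation consists of $K$ independent copies $y^1,\ldots,y^K$ of $y$. Its parameter is $(s,s\theta_1,\ldots,s\theta_K)$, with $s\in[0,1]$ and $\theta_k\in\Theta$. Its discrepancy is

$$(1-s)a+\frac sK\sum_{k=1}^K\psi(y^k|\theta_k).$$

The parameter set is compact and convex. The discrepancy is continuous, and it is convex because the perspective of a convex function is convex. Setting $s=0$ shows that the value of $L_0$ in the new problem is at most $na$.

Let $V_{Kl}$ be the average over the $K$ copies of the minimum weighted discrepancy with weights $w_l$. Outside a countable set of values of $a$, we have $\Pr(V_{Kl}=a)=0$ for all $K$ and $l$; choose such an $a$. If $V_{Kl}<a$, the new minimizer has $s=1$ and consists of the $K$ original minimizers. If $V_{Kl}>a$, it is the point with $s=0$. It is therefore almost surely unique, and the new problem is a convex problem.

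By the law of large numbers, $V_{Kl}\to M(w_l)<a$. With probability tending to 1, the criterion $T_K$ of the new problem thus equals the average of $K$ independent copies of $T$. Moreover, $|T_K|$ is bounded by a constant plus an average of $K$ i.i.d. integrable variables, so the $T_K$ are uniformly integrable. The hypothesis now gives

$$\mathrm E[T]=\lim_{K\to\infty}\mathrm E[T_K]\le na .$$

Letting $a$ decrease to $\mathrm E[\mathrm{CV}(0)]/n$ proves the first assertion.

For the second, take $\psi(y|\theta)=(y-\theta)^2$ with $\Theta=[0,1]$ and $y$ uniform on $[0,1]$. Then $\mathrm{CV}(\lambda)=(1-\lambda/n)^{-2}\mathrm{CV}(0)$, whose mean exceeds that of CV(0) when $\lambda>0$. So $T=\mathrm{CV}(\lambda)$ cannot satisfy the hypothesis. $\square$

### A.6. Proof of Corollary 2

Write $h=h_n$ and $G=G_\varepsilon(h)$. Since $r_n=(1-h)(z_n-\hat z)$, the negative log-likelihood of the proposed density is

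$$\frac12\log(2\pi\sigma^2)+\ell-\frac12\log(1+G)+\frac{(1+G)r_n^2}{2\sigma^2}.$$

The smallest expected value in the candidate model is $\frac12\log(2\pi\sigma^2)+\mathrm E[e^2]/(2\sigma^2)$. By exchangeability and Theorem 3,

$$\mathrm E[(1+G)r_n^2]=\mathrm E[T(G_\varepsilon)]/n\le\mathrm E[e^2].$$

The excess risk is therefore at most the left side of (7). Finally, $\ell-\ell^2/2\le h\le\ell$, so

$$\log(1+G)\ge\frac G{1+G}\ge\frac{(1-\varepsilon)h}{1+h/\varepsilon}\ge(1-\varepsilon)\Big(\ell-\frac{\ell^2}2-\frac{\ell^2}\varepsilon\Big)\ge(1-\varepsilon)\ell-\frac{\ell^2}\varepsilon .$$

This proves the inequality in (7). $\square$
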